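\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\pto}{\xrightarrow{\mathbb P}}
\newcommand{\tail}{\overline\Phi}
\newcommand{\Dopt}{D_{\mathrm{opt}}}
\newcommand{\Aopt}{A_{\mathrm{opt}}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}%
  \z@{0.6\baselineskip}{-\fontdimen2\font}{\normalfont\normalsize\bfseries}}
\makeatother

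\title[The Critical Window of Count-Corrected Attention]{Beyond First Order: The Critical Window of\\ Count-Corrected Attention with\\ Arbitrary Gaussian Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Count correction divides the attention weight of each token by the size of its cluster. For a two-level Gaussian model with $M$ exponentially large clusters, Park showed that the corrected softmax needs a planted score of $(1+o(1))\sqrt{2\log M}$ standard deviations, even if the temperature depends on the scores. We remove the hierarchy and locate the threshold to within its critical window. For arbitrary cluster sizes and arbitrary correlation matrices inside the clusters, the threshold is
\[
 \sqrt{2\log M}-\frac{\log(\sqrt{2\log M}/K)+\OP(1)}{\sqrt{2\log M}},
\]
where $K\in[1,\sqrt{2\log M}]$ is an explicit function of the correlations. A deterministic temperature attains it. Different clusters may have correlations of order $1/\log M$, and this order cannot be increased.

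For independent clusters, the position of the threshold inside the window is asymptotically deterministic if and only if $K\to\infty$. The best attainable attention mass then follows a logistic curve. We compute the center of this curve in the two-level model and find a crossover at cluster size $e^{\Theta(\sqrt{\log M})}$. The proofs rest on a finite-sample criterion for adaptive temperatures that holds for every score distribution.
\end{abstract}
\maketitle

\section{Introduction}
When a context contains many related tokens, their combined softmax weight can overwhelm one relevant item. If the groups are known, a natural remedy is to divide each weight by the size of its group. Park \cite[Theorem~3]{park} determined how far this remedy goes when there are $e^{\alpha_1d}$ independent clusters, each with $e^{\alpha_2d}$ equicorrelated $N(0,d)$ scores. A planted score $sd$ is retrieved if $s>\sqrt{2\alpha_1}$. If $s<\sqrt{2\alpha_1}$, it is lost at all temperatures simultaneously.

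That theorem leaves two questions. Its proof computes the free energy of a tree, so it does not treat clusters with a general geometry. It also locates the critical score only up to $o(d)$, although a change of order one in the planted score already changes the attention odds by a constant factor. At precision $o(d)$, neither the cluster size nor the correlation appears in the answer.

Our main result answers both questions (Theorem~\ref{thm:main}). For all Gaussian clusters it gives the critical score up to $\OP(1)$ in the units above, and it shows that sizes and correlations enter through a single explicit number $K$. Theorem~\ref{thm:window} decides when the remaining error is deterministic, and Theorem~\ref{thm:two} evaluates it in the two-level model. One consequence is that, when $K\to\infty$, keeping a single token from every cluster has a strictly lower threshold than count correction (Corollary~\ref{cor:kernel}). No free energy of the full array is computed. We instead reduce the search over all temperatures to two monotone sums at one temperature (Theorem~\ref{thm:load}).

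\paragraph{Relation to prior work.} The retrieval problem, its first-order threshold, and extensions to finite trees and to certain non-Gaussian increments are due to Park \cite{park}, who also noted that the optimized threshold is an empirical entropic value-at-risk \cite{evar}. Random energy model (REM) arguments were applied to exponential associative memories by Lucibello and M\'ezard \cite{lm}. Limit laws for the partition functions of the REM and its hierarchical version are known \cite{bkl,bk,bbm,kk}, and truncated first moments are a standard tool there. In the exact regime of \cite{park}, our logistic curve is the one suggested by the high-temperature law of large numbers in that literature. The contribution here is the treatment of arbitrary covariances and sizes, uniformly over temperatures. For general Gaussian processes, Chu and Raginsky \cite{cr} estimate expected soft maxima up to multiplicative constants, whereas we need additive precision $1/\sqrt{\log M}$. Precise tails of exponential integrals are available for a fixed smooth homogeneous field \cite{liu}.

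Several ingredients are borrowed. The similarity average used to define $K$ is the one underlying the diversity indices of Leinster and Cobbold \cite{lc}. Its logarithm is known to bound mutual information from both sides \cite{ho,kt}, which motivated our definition. Conditioning on a randomly selected term of an exponential sum follows Siegmund and Yakir \cite{sy}. The correlation scale $1/\log M$ is familiar from Gaussian extreme value theory \cite{berman,my}.

\section{Model and normalization}
There are $M\ge2$ supplied clusters. Cluster $a$ contains $m_a\ge1$ distractors with real random scores $X_{a1},\ldots,X_{am_a}$. The planted item is a singleton. If its score is $x$ and the inverse temperature is $\beta>0$, count correction gives it the mass $A(\beta,x)$, where
\begin{equation*}
 W_a(\beta,x)=\frac1{m_a}\sum_{j=1}^{m_a}e^{\beta(X_{aj}-x)},\qquad
 D(\beta,x)=\sum_{a=1}^MW_a(\beta,x),\qquad
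 A(\beta,x)=\frac1{1+D(\beta,x)}.
\end{equation*}
An oracle that sees every score before choosing $\beta$ obtains
\begin{equation*}
 \Dopt(x)=\inf_{\beta>0}D(\beta,x),\qquad \Aopt(x)=\sup_{\beta>0}A(\beta,x).
\end{equation*}
The \emph{critical score} is $T=\inf_{\beta>0}\beta^{-1}\log D(\beta,0)$. Since $D(\beta,x)=e^{-\beta x}D(\beta,0)$,
\begin{equation}
 T<x\quad\Longleftrightarrow\quad\Dopt(x)<1\quad\Longleftrightarrow\quad\Aopt(x)>1/2.
 \label{eq:T}
\end{equation}
A random planted score is written $X_*$ and may depend on the distractors. Limits are taken as $M\to\infty$, and all other parameters may depend on $M$.

In the \emph{Gaussian model}, the scores are jointly Gaussian with mean zero and variance one. Cluster $a$ has an arbitrary, possibly singular, correlation matrix $R^a$. We write $\eta\ge0$ for the positive part of the largest correlation between tokens of different clusters, and put
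\begin{equation*}
 c=\sqrt{2\log M}.
\end{equation*}
The standard normal density, distribution function and upper tail are $\varphi$, $\Phi$ and $\tail$. The \emph{two-level model} is the special case
\begin{equation}
 m_a=m,\qquad X_{aj}=\sqrt\rho\,G_a+\sqrt{1-\rho}\,H_{aj},
 \label{eq:two}
\end{equation}
with independent standard normal $G_a$ and $H_{aj}$. The setting of \cite{park} is \eqref{eq:two} with fixed $\rho\in(0,1)$, $M=\lceil e^{\alpha_1d}\rceil$ and $m=\lceil e^{\alpha_2d}\rceil$, after multiplying scores by $\sqrt d$ and dividing $\beta$ by $\sqrt d$. In our units, the adaptive threshold proved there is $T/c\pto1$.

\section{One deterministic quantity controls every temperature}
The mean of $D$ can be dominated by clusters too extreme to occur. We therefore cap each cluster's contribution at the weight of the planted item and define the \emph{load}
\begin{equation*}
 \Psi(\beta,x)=\sum_{a=1}^M\E\min\{1,W_a(\beta,x)\},\qquad \Psi(x)=\inf_{\beta>0}\Psi(\beta,x).
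\end{equation*}
The load depends only on the laws of the individual clusters.

\begin{theorem}[Distribution-free criterion]\label{thm:load}
Let $x\in\R$, and let the scores have any joint law.
\begin{enumerate}
\item[(a)] For every $\beta>0$, $\E[1-A(\beta,x)]\le\Psi(\beta,x)$.
\item[(b)] If the clusters are independent, then $\E e^{-\Dopt(x)}\le2e^{-\Psi(x)/4}$.
\item[(c)] If, in addition, the score of a uniformly chosen token has the same law in every cluster, then $\E\min\{1,\Dopt(x)\}\ge(1-e^{-\Psi(x)/6})^2$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea; complete proof in Appendix~\ref{app:load}]
Raising $\beta$ suppresses the tokens below $x$ and amplifies those above it. At a suitable deterministic value $b$, each of these two parts has load at least $\Psi(x)/2$. The first part obstructs every $\beta\le b$, and the second obstructs every $\beta\ge b$.
\end{proof}
Under the hypotheses of (c), the oracle retrieves a deterministic planted score exactly when its load tends to zero. By (a), a deterministic sequence of temperatures then retrieves it as well.

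\section{Cluster diversity determines the second-order threshold}
For a token in the Gaussian model, define its \emph{isolation}
\begin{equation}
 \ell_{aj}=-\log\Big(\frac1{m_a}\sum_{k=1}^{m_a}M^{-(1-R^a_{jk})}\Big)\ge0.
 \label{eq:ell}
\end{equation}
Thus $e^{-\ell_{aj}}$ is a smoothed version of the fraction of its cluster whose correlation with it is within $1/\log M$ of one. Write $\langle h\rangle=M^{-1}\sum_am_a^{-1}\sum_jh_{aj}$. The \emph{diversity} of the context is
\begin{equation}
 K=\min\Big\{k\ge1:\ \Big\langle\exp\min\Big\{\frac{\ell}{k},\frac{c^2}{k^2}\Big\}\Big\rangle\le e\Big\}.
 \label{eq:K}
\end{equation}
The average is continuous and nonincreasing in $k$, and is at most $e$ at $k=c$. Hence $1\le K\le c$, and the average equals $e$ at $k=K$ whenever $K>1$. Put
\begin{equation*}
 x_M=c-\frac{\log(c/K)}{c},\qquad \beta_M=c\Big(1+\frac1{10K}\Big).
\end{equation*}

\begin{theorem}[Threshold for arbitrary Gaussian clusters]\label{thm:main}
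In the Gaussian model, suppose that $\eta\log M$ is bounded. Then
\begin{equation}
 T=c-\frac{\log(c/K)+\OP(1)}{c}.
 \label{eq:main}
\end{equation}
For any planted score, put $\Delta=c(X_*-x_M)$.
\begin{enumerate}
\item[(i)] If $\Delta\pto+\infty$, then $A(\beta_M,X_*)\pto1$.
\item[(ii)] If $\Delta\pto-\infty$, then $\Aopt(X_*)\pto0$.
\end{enumerate}
If the clusters are independent and $X_*$ is deterministic, then $\Aopt(X_*)\pto1$ if and only if $\Delta\to+\infty$, and $\Aopt(X_*)\pto0$ if and only if $\Delta\to-\infty$.
\end{theorem}
The theorem follows from Theorem~\ref{thm:load}, a Gaussian comparison, and the next estimate. Its constants do not depend on the sizes or the correlation matrices.

\begin{proposition}[Two-sided estimate of the load]\label{prop:gauss}
There is an absolute constant $M_0$ such that, in the Gaussian model with $M\ge M_0$ and $|x-c|\le c^{-1/2}$,
\begin{equation*}
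 \frac{B(x)}{144}\le\Psi(x)\le\Psi(\beta_M,x)\le66\,B(x),\qquad\text{where }B(x)=\frac{KM\varphi(x)}{c}.
\end{equation*}
\end{proposition}
\begin{proof}[Proof idea; complete proofs of both statements in Appendix~\ref{app:gauss}]
A high score is diluted by the members of its cluster that do not share it. On average, a token can exceed $x$ by an amount of order $\ell_{aj}/c$ before its cluster reaches the cap. Jensen's inequality shows that the room is no larger, and a truncated second moment shows that it is no smaller. Optimizing $\beta$ turns these two estimates into \eqref{eq:K}.
\end{proof}

\paragraph{What does the diversity measure?} Singletons and exact duplicates have $\ell=0$ and $K=1$. In the two-level model all tokens have the same isolation, and
\begin{equation}
 K=\max\{1,\min\{\ell,c\}\},\qquad \kappa-\log2\le\ell\le\kappa,\qquad \kappa:=\min\{\log m,(1-\rho)\log M\},
 \label{eq:kappa}
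\end{equation}
because $e^{-\ell}=m^{-1}+(1-m^{-1})M^{-(1-\rho)}$. Mean isolation would not suffice in general. If a fraction $p$ of the clusters have constant isolation $\ell$ and the others are singletons, then $K=\max\{1,\min\{\ell/L,c/\sqrt L\}\}$ with $L=\log(1+(e-1)/p)$. A vanishing fraction of diverse clusters can therefore move the threshold by an unbounded multiple of the window width $1/c$.

The diversity also measures what is lost by using the exponential function.
\begin{corollary}[Monotone weights and one representative]\label{cor:kernel}
In the Gaussian model with independent clusters, put $\Delta_0=c(X_*-c)+\log c$. If $\Delta_0\pto-\infty$, then
\begin{equation}
 \sup_f\frac{f(X_*)}{f(X_*)+\sum_am_a^{-1}\sum_jf(X_{aj})}\pto0,
 \label{eq:kernel}
\end{equation}
where $f$ ranges over all nondecreasing $f\ge0$ with $f(X_*)>0$. If $\Delta_0\pto+\infty$, then softmax with $\beta=11c/10$, applied to the planted item and the first token of each cluster, gives the planted item mass tending to one in probability.
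\end{corollary}
Since $\Delta=\Delta_0-\log K$, there is an interval of planted scores of length about $c^{-1}\log K$ in which one representative succeeds and count correction fails at every temperature, provided $K\to\infty$. The proof is in Appendix~\ref{app:ext}.

\section{Inside the critical window}
Theorem~\ref{thm:main} leaves a bounded error in $cT$. The same number $K$ decides whether that error is random.

\begin{theorem}[When the window is deterministic]\label{thm:window}
In the Gaussian model with independent clusters, there are deterministic $\xi_M$ with $c(T-\xi_M)\pto0$ if and only if $K\to\infty$. In that case one can take $\xi_M=x_M+c^{-1}\log\Psi(x_M)$, and
\begin{equation}
 \sup_{y\in\R}\Big|\Aopt\Big(\xi_M+\frac yc\Big)-\frac1{1+e^{-y}}\Big|\pto0.
 \label{eq:logistic}
\end{equation}
\end{theorem}

\begin{theorem}[Exact center in the two-level model]\label{thm:two}
In \eqref{eq:two}, let $m$ and $\rho$ depend on $M$ in any way such that $\kappa\to\infty$. Then the conclusions of Theorem~\ref{thm:window} hold with
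\begin{equation*}
 \xi_M=c+\frac1c\log\Gamma\Big(\frac\kappa c\Big),\qquad \Gamma(\theta):=\inf_{t\in\R}e^{t^2/2}\Phi(\theta-t).
\end{equation*}
The function $\Gamma$ is continuous on $(0,\infty)$, tends to one at infinity, and satisfies $\Gamma(\theta)\sim e\theta/\sqrt{2\pi}$ as $\theta\downarrow0$.
\end{theorem}
\begin{proof}[Proof idea; complete proofs in Appendices~\ref{app:window} and~\ref{app:two}]
If $K\to\infty$, the best inverse temperature is $(1+o(1))c$. There Gaussian isoperimetry prevents any single cluster from carrying appreciable weight, so the odds concentrate at the load. In the two-level model the cap acts as a sharp cutoff at score $x+\kappa/c$, which produces $\Gamma$. If $K$ stays bounded, a bounded number of clusters can determine the outcome.
\end{proof}

Table~\ref{tab:two} restates these results in the units of \cite{park}. Its last row is the regime of that paper. There the error in the critical score improves from $\oP(d)$ to $\oP(1)$, and a planted score $\sqrt{2\alpha_1}\,d+y$ has limiting optimal mass $(1+e^{-\sqrt{2\alpha_1}\,y})^{-1}$.

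\begin{table}[ht]
\centering\small
\caption{For score variance $d$, $M=\lceil e^{\alpha_1d}\rceil$ and fixed $\rho<1$, the critical score is $\sqrt{2\alpha_1}\,d+\mathcal E/\sqrt{2\alpha_1}$. The parameters $p,\gamma,\alpha_2$ are fixed and positive.}
\label{tab:two}
\begin{tabular}{ll}
\toprule
Cluster size $m$ & Correction $\mathcal E$\\
\midrule
bounded & $-\frac12\log d+\OP(1)$\\[2pt]
$\lceil d^p\rceil$ & $-\frac12\log d+\log\log d+\log(ep/\sqrt{4\pi\alpha_1})+\oP(1)$\\[2pt]
$\lceil e^{\gamma\sqrt d}\rceil$ & $\log\Gamma(\gamma/\sqrt{2\alpha_1})+\oP(1)$\\[2pt]
$\lceil e^{\alpha_2d}\rceil$ & $\oP(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Which assumptions are needed?}
The two propositions in this section are proved in Appendix~\ref{app:ext}.

\paragraph{Dependence between clusters.} The first-order threshold tolerates more dependence than the second-order one.
\begin{proposition}[Correlated clusters]\label{prop:dep}
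In the Gaussian model, $\eta\to0$ implies $T/c\pto1$, and also $\Aopt(X_*)\pto0$ whenever $X_*/c\pto s<1$. Both conditions on $\eta$ are optimal: for every sequence $\eta\in[0,1]$ there is a Gaussian model with that $\eta$ in which \eqref{eq:main} fails unless $\eta\log M$ is bounded, and $T/c\pto1$ fails unless $\eta\to0$.
\end{proposition}

\paragraph{Non-Gaussian scores.} Theorem~17 of \cite{park} treats trees of fixed depth whose increments have steep cumulant generating functions that are finite on $\R$. The threshold formula needs none of this structure. In particular, it holds for bounded increments and for any dependence inside a cluster.
\begin{proposition}[The first-order threshold depends only on the marginal]\label{prop:cramer}
Let $Y$ be centered and nonconstant, with $\Lambda(t)=\log\E e^{tY}$ finite for some $t>0$. Suppose that the clusters are independent, that each score is distributed as a sum of $d$ independent copies of $Y$, and that $d^{-1}\log M\to\alpha_1>0$. Then
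\begin{equation*}
 \frac Td\pto s_c:=\inf_{t>0}\frac{\alpha_1+\Lambda(t)}t.
\end{equation*}
If $X_*/d\pto s>s_c$, then $A(\beta,X_*)\pto1$ for some fixed $\beta$. If $s<s_c$, then \eqref{eq:kernel} holds.
\end{proposition}

\paragraph{Averaging.} Suppose that the mean entry of every $R^a$ is at most a fixed $\rho\in(0,1)$. The cluster means $\bar X_a$ then have variance at most $\rho$, so at $\beta=c/\sqrt\rho$ we have $\E\sum_ae^{\beta(\bar X_a-x)}\le e^{c^2-cx/\sqrt\rho}$. Averaging therefore retrieves when $X_*/c\pto s>\sqrt\rho$. Together with Proposition~\ref{prop:dep}, this extends the separation in \cite[Theorem~5]{park} to all such clusters when $\eta\to0$.

\section{Scope and limitations}
As in \cite{park}, the partition is supplied and the target is a singleton. The second-order results need jointly Gaussian scores with a common mean and variance. When $K\to\infty$, the center of the window is given in closed form only for the two-level model; otherwise it is expressed through the load. When $K$ is bounded, we prove that the window is random but do not identify its law. The constants in Proposition~\ref{prop:gauss}, including $M_0$, are not optimized. We report no experiments and make no claim about trained attention heads.

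\section*{AI use statement}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{99}
\bibitem{evar} A. Ahmadi-Javid, \emph{Entropic value-at-risk: a new coherent risk measure}, J. Optim. Theory Appl. 155 (2012).
\bibitem{bbm} G. Ben Arous, L. Bogachev, and S. Molchanov, \emph{Limit theorems for sums of random exponentials}, Probab. Theory Related Fields 132 (2005).
\bibitem{berman} S. M. Berman, \emph{Limit theorems for the maximum term in stationary sequences}, Ann. Math. Statist. 35 (1964).
\bibitem{borell} C. Borell, \emph{The Brunn--Minkowski inequality in Gauss space}, Invent. Math. 30 (1975).
\bibitem{bk} A. Bovier and I. Kurkova, \emph{Derrida's generalised random energy models 1: models with finitely many hierarchies}, Ann. Inst. H. Poincar\'e Probab. Statist. 40 (2004).
\bibitem{bkl} A. Bovier, I. Kurkova, and M. L\"owe, \emph{Fluctuations of the free energy in the REM and the $p$-spin SK models}, Ann. Probab. 30 (2002).
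\bibitem{cr} Y. Chu and M. Raginsky, \emph{Upper and lower bounds on expected soft maxima of Gaussian processes}, arXiv:2606.22611 (2026).
\bibitem{dz} A. Dembo and O. Zeitouni, \emph{Large deviations techniques and applications}, 2nd ed., Springer, 1998.
\bibitem{ho} D. Haussler and M. Opper, \emph{Mutual information, metric entropy and cumulative relative entropy risk}, Ann. Statist. 25 (1997).
\bibitem{kk} Z. Kabluchko and A. Klimovsky, \emph{Generalized random energy model at complex temperatures}, arXiv:1402.2142 (2014).
\bibitem{kt} A. Kolchinsky and B. D. Tracey, \emph{Estimating mixture entropy with pairwise distances}, Entropy 19 (2017), 361.
\bibitem{lc} T. Leinster and C. A. Cobbold, \emph{Measuring diversity: the importance of species similarity}, Ecology 93 (2012).
\bibitem{liu} J. Liu, \emph{Tail approximations of integrals of Gaussian random fields}, Ann. Probab. 40 (2012).
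\bibitem{lm} C. Lucibello and M. M\'ezard, \emph{Exponential capacity of dense associative memories}, Phys. Rev. Lett. 132 (2024).
\bibitem{my} Y. Mittal and D. Ylvisaker, \emph{Limit distributions for the maxima of stationary Gaussian processes}, Stochastic Process. Appl. 3 (1975).
\bibitem{park} H. Park, \emph{Beyond multiplicity correction: sharp retrieval thresholds for attention with correlated distractors}, arXiv:2610.34682 (2026).
\bibitem{sy} D. Siegmund and B. Yakir, \emph{Tail probabilities for the null distribution of scanning statistics}, Bernoulli 6 (2000).
\bibitem{slepian} D. Slepian, \emph{The one-sided barrier problem for Gaussian noise}, Bell System Tech. J. 41 (1962).
\end{thebibliography}

\appendix
\section{The distribution-free criterion: complete proof}\label{app:load}
Fix $x$, and let $Q_a=Q_a(x)$ be the fraction of scores in cluster $a$ that are at least $x$. Define
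\begin{equation*}
 U_a(\beta)=\frac1{m_a}\sum_j\min\{1,e^{\beta(X_{aj}-x)}\},\qquad
 V_a(\beta)=\frac1{m_a}\sum_je^{\beta(X_{aj}-x)}\one\{X_{aj}\ge x\},
\end{equation*}
and put
\begin{equation*}
 U=\sum_aU_a,\qquad V=\sum_aV_a,\qquad u=\E U,\qquad v=\sum_a\E\min\{1,V_a\}.
\end{equation*}
In $\beta$, the function $U_a$ is nonincreasing and $V_a$ is nondecreasing. Moreover $Q_a\le U_a\le1$, $Q_a\le V_a$ and $\max\{U_a,V_a\}\le W_a\le U_a+V_a$. Consequently
\begin{equation}
 \max\{u(\beta),v(\beta)\}\le\Psi(\beta,x)\le u(\beta)+v(\beta).
 \label{eq:uv}
\end{equation}
Treating $\beta\le b$ and $\beta\ge b$ separately gives, for every $b>0$,
\begin{equation}
 \Dopt(x)\ge\min\{U(b),V(b)\},\qquad \Psi(x)\ge\min\{u(b),v(b)\}\ge\sum_a\E Q_a.
 \label{eq:split}
\end{equation}
Since $e^{-y}\le1-\frac12\min\{1,y\}$ for $y\ge0$, independent variables $Y_a\ge0$ satisfy
\begin{equation}
 \E\exp\Big(-\sum_aY_a\Big)\le\exp\Big(-\frac12\sum_a\E\min\{1,Y_a\}\Big).
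 \label{eq:laplace}
\end{equation}

\begin{lemma}[Balancing temperature]\label{lem:balance}
There is a deterministic $b>0$ with $\min\{u(b),v(b)\}\ge\Psi(x)/2$.
\end{lemma}
\begin{proof}
Put $q=\sum_a\E Q_a$. If $q\ge\Psi(x)/2$, every $b$ works. Otherwise $q<\Psi(x)/2<M$. By dominated convergence, $u$ is continuous with $u(0+)=M$ and $u(\infty)=q$. Choose $b$ with $u(b)=\Psi(x)/2$. Then \eqref{eq:uv} gives $v(b)\ge\Psi(x)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:load}]
Part (a) follows from $D/(1+D)\le\min\{1,D\}\le\sum_a\min\{1,W_a\}$.

Take $b$ from Lemma~\ref{lem:balance}. By \eqref{eq:split}, $e^{-\Dopt(x)}\le e^{-U(b)}+e^{-V(b)}$. By \eqref{eq:laplace}, each term has mean at most $e^{-\Psi(x)/4}$. This proves (b).

For (c), divide the clusters into two sets of at least $M/3$ clusters each. One of them, $\mathcal B$, carries at least half of the sum defining $v(b)$. The other, $\mathcal A$, carries at least a third of $u(b)$, because $\E U_a(b)$ does not depend on $a$. By \eqref{eq:split},
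\begin{equation*}
 \min\{1,\Dopt(x)\}\ge\min\Big\{1,\sum_{a\in\mathcal A}U_a(b)\Big\}\cdot\min\Big\{1,\sum_{a\in\mathcal B}\min\{1,V_a(b)\}\Big\}.
\end{equation*}
The two factors are independent. For independent $Y_a\in[0,1]$, the inequality $\min\{1,\sum Y_a\}\ge1-\prod(1-Y_a)$ gives $\E\min\{1,\sum Y_a\}\ge1-\exp(-\sum\E Y_a)$. Hence each factor has mean at least $1-e^{-\Psi(x)/6}$.
\end{proof}

\section{The Gaussian threshold: complete proofs}\label{app:gauss}
Choose $M_0$ so that $c\ge3600$. In the first two subsections $|x-c|\le c^{-1/2}\le1/60$, and we write $\beta=x+t$. The usual bounds $\varphi(x)/(x+x^{-1})\le\tail(x)\le\varphi(x)/x$ give
\begin{equation}
 \frac{B(x)}{2K}\le M\tail(x)\le\frac{2B(x)}K.
 \label{eq:mills}
\end{equation}
We also use that $e^{y^2/2}\tail(y)=\int_0^\infty e^{-yz}\varphi(z)\,dz$ is decreasing, that is,
\begin{equation}
 \tail(y')\le\tail(y)\,e^{-(y'^2-y^2)/2}\qquad(y\le y').
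 \label{eq:ratio}
\end{equation}
When working in one cluster we drop the index $a$ and put $\delta_{jk}=1-R_{jk}\in[0,2]$. Then \eqref{eq:ell} reads $e^{-\ell_j}=m^{-1}\sum_ke^{-c^2\delta_{jk}/2}$.

\subsection{Upper bound in Proposition~\ref{prop:gauss}}
Write $W=W(\beta,x)$ and $g_j(z)=\E[\min\{1,1/W\}\mid X_j=x+z]$. Expand the first factor in $\min\{1,W\}=W\min\{1,1/W\}$, and condition the $j$th term on $X_j$. This gives the exact identity
\begin{equation}
 \E\min\{1,W\}=\frac{\varphi(x)}m\sum_j\int_\R e^{tz-z^2/2}g_j(z)\,dz.
 \label{eq:palm}
\end{equation}

\begin{lemma}[Decay above the cap]\label{lem:decay}
For $0<t\le c/4$ and all $z\in\R$,
\begin{equation*}
 e^{tz-z^2/2}g_j(z)\le\exp(-tz+8t\ell_j/c).
\end{equation*}
\end{lemma}
\begin{proof}
Consider the probability vector $\pi_k=m^{-1}\exp(\ell_j-c^2\delta_{jk}/2)$, and put
\begin{equation*}
 \bar\delta=\sum_k\pi_k\delta_{jk},\qquad \mathsf H=\sum_k\pi_k\log(m\pi_k)\ge0,\qquad Y=\sum_k\pi_k(X_j-X_k).
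\end{equation*}
Then $\ell_j=\mathsf H+c^2\bar\delta/2$. Jensen's inequality with weights $\pi$ gives
\begin{equation*}
 \log W=\log\sum_k\pi_k\frac{e^{\beta(X_k-x)}}{m\pi_k}\ge\beta(X_j-x)-\beta Y-\mathsf H.
\end{equation*}
We have $\Cov(Y,X_j)=\bar\delta$ and $\Var Y\le\sum_k\pi_k\Var(X_j-X_k)=2\bar\delta$. Given $X_j=x+z$, the variable $Y$ is therefore Gaussian with mean $\bar\delta(x+z)$ and variance at most $2\bar\delta-\bar\delta^2$. Since $2t/\beta\le1$, we have $\min\{1,1/W\}\le W^{-2t/\beta}$, and so
\begin{equation*}
 g_j(z)\le\exp\Big(-2tz+\frac{2t\mathsf H}\beta+2t\bar\delta(x+z)+2t^2(2\bar\delta-\bar\delta^2)\Big).
\end{equation*}
Completing the square,
\begin{equation*}
 e^{tz-z^2/2}g_j(z)\le\exp\Big(-tz+\frac{2t\mathsf H}\beta+2t(x+2t)\bar\delta-\frac{(z-2t\bar\delta)^2}2\Big).
\end{equation*}
Finally $\beta\ge c/2$ and $x+2t\le2c$, so the two middle terms sum to at most $(8t/c)(\mathsf H+c^2\bar\delta/2)=8t\ell_j/c$.
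\end{proof}

Use $g_j\le1$ for $z\le0$ and Lemma~\ref{lem:decay} for $z>0$. The integral in \eqref{eq:palm} is then at most $(2/t)e^{8t\ell_j/c}$. Using $g_j\le1$ everywhere, it is also at most $\sqrt{2\pi}e^{t^2/2}\le(2/t)e^{t^2}$. Summing over clusters,
\begin{equation*}
 \Psi(x+t,x)\le\frac{2M\varphi(x)}t\big\langle\exp\min\{8t\ell/c,\,t^2\}\big\rangle.
\end{equation*}
For $\beta=\beta_M$ we have $c/(12K)\le t\le c/(8K)$, because $c/K\ge1$ and $|x-c|\le1/60$. The average is then at most $e$ by \eqref{eq:K}. Hence $\Psi(\beta_M,x)\le24eB(x)\le66B(x)$.

\subsection{Lower bound in Proposition~\ref{prop:gauss}}
\begin{lemma}[Load of the scores above $x$]\label{lem:above}
If $n\ge1$ and $K\ge64n$, then
\begin{equation*}
 v(x+32nc/K)\ge\frac{e^n}{32n}B(x).
\end{equation*}
\end{lemma}
\begin{proof}
Here $t=32nc/K\le c/2$, so $\beta\le2c$. In one cluster, put
\begin{equation*}
 h_j=\min\Big\{\frac{\ell_j}{16c},t\Big\},\qquad
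 \widetilde V=\frac1m\sum_je^{\beta(X_j-x)}\one\{0\le X_j-x\le h_j\}.
\end{equation*}
If $r=R_{jk}>-1$, considering $X_j+X_k$ and applying \eqref{eq:ratio} gives
\begin{equation*}
 \Prob\{X_j\ge x,X_k\ge x\}\le\tail\Big(x\sqrt{\tfrac2{1+r}}\Big)
 \le\tail(x)\exp\Big(-\frac{x^2}2\,\frac{1-r}{1+r}\Big)\le\tail(x)e^{-c^2\delta_{jk}/8}.
\end{equation*}
If $r=-1$ the probability is zero. Concavity of the fourth root gives $m^{-1}\sum_ke^{-c^2\delta_{jk}/8}\le e^{-\ell_j/4}$. Using $e^{\beta(h_j+h_k)}\le\frac12(e^{2\beta h_j}+e^{2\beta h_k})$ and symmetry in $j,k$, we obtain
\begin{equation*}
 \E\widetilde V^2\le\frac{\tail(x)}m\sum_je^{2\beta h_j-\ell_j/4}\le\tail(x).
\end{equation*}
Since $h_j\le t$, the first moment satisfies
\begin{equation*}
 \E\widetilde V=\frac{\varphi(x)}m\sum_j\int_0^{h_j}e^{tz-z^2/2}dz\ge\frac{2\varphi(x)}{tm}\sum_j(e^{th_j/2}-1).
\end{equation*}
Now $th_j/2\ge n\min\{\ell_j/K,c^2/K^2\}$. Because $K>1$, equality holds in \eqref{eq:K} at $k=K$, and Jensen's inequality gives $\langle e^{th/2}\rangle\ge e^n$. In each cluster, $\min\{1,V_a\}\ge\min\{1,\widetilde V\}\ge\widetilde V-\widetilde V^2/4$. Summing and using \eqref{eq:mills},
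\begin{equation*}
 v(\beta)\ge\frac{e^n-1}{16n}B(x)-\frac{B(x)}{2K}\ge\frac{e^n-9/8}{16n}B(x)\ge\frac{e^n}{32n}B(x).\qedhere
\end{equation*}
\end{proof}

If $K<64$, then \eqref{eq:split} and \eqref{eq:mills} give $\Psi(x)\ge M\tail(x)\ge B(x)/128$. Suppose $K\ge64$. For every $t>-x$, the scores below $x$ give
\begin{equation}
 u(x+t)\ge M\varphi(x)\int_{-\infty}^0e^{tz-z^2/2}dz.
 \label{eq:below}
\end{equation}
Take $t=32c/K\ge1$ and restrict the integral to $[-1/t,0]$. This gives $u(x+t)\ge e^{-3/2}B(x)/32\ge B(x)/144$. Lemma~\ref{lem:above} with $n=1$ gives $v(x+t)\ge eB(x)/32$. By \eqref{eq:split}, $\Psi(x)\ge B(x)/144$. This completes the proof of Proposition~\ref{prop:gauss}.\qed

\subsection{From the load to the threshold}
We use Slepian's inequality \cite{slepian}: if centered Gaussian vectors $X,X'$ have equal variances and $\Cov(X_i,X_k)\le\Cov(X'_i,X'_k)$ for all $i,k$, then $\Prob\{X_i\le z_i\ \forall i\}\le\Prob\{X'_i\le z_i\ \forall i\}$ for all $(z_i)$.

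\begin{lemma}[Comparison with independent clusters]\label{lem:slepian}
In the Gaussian model with $\eta<1$, for all real $x'$ and $y$,
\begin{equation*}
 \E\exp\big\{-\Dopt\big(\sqrt{1-\eta}\,x'-\sqrt\eta\,y\big)\big\}\le2\tail(y)+2e^{-\Psi(x')/4}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $X^\circ$ have independent clusters with the same matrices $R^a$. Put $X'_{aj}=\sqrt{1-\eta}\,X^\circ_{aj}+\sqrt\eta\,G$, where $G$ is an independent standard normal variable. All correlations of $X'$ are at least those of $X$. For nondecreasing $f\ge0$ and independent standard exponential variables $E_{aj}$,
\begin{equation}
 \E\exp\Big(-\sum_{a,j}m_a^{-1}f(X_{aj})\Big)=\Prob\{f(X_{aj})<m_aE_{aj}\ \forall a,j\}.
 \label{eq:orthant}
\end{equation}
Given the $E_{aj}$, each condition confines $X_{aj}$ to a lower half-line, possibly empty or all of $\R$. By Slepian's inequality, \eqref{eq:orthant} does not decrease when $X$ is replaced by $X'$.

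Let $b$ be given by Lemma~\ref{lem:balance} for $X^\circ$ at level $x'$. Put $x=\sqrt{1-\eta}\,x'-\sqrt\eta\,y$ and $b'=b/\sqrt{1-\eta}$. By \eqref{eq:split}, $e^{-\Dopt(x)}\le e^{-U(b')}+e^{-V(b')}$. Both terms have the form in \eqref{eq:orthant}, so their means may be bounded using $X'$. On $\{G\ge-y\}$ we have $b'(X'_{aj}-x)\ge b(X^\circ_{aj}-x')$ for every token. By \eqref{eq:laplace} for $X^\circ$, each mean is at most $\tail(y)+e^{-\Psi(x')/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $M=e^{c^2/2}$, we have $B(x)=(2\pi)^{-1/2}\exp\{-c(x-x_M)-(x-c)^2/2\}$. Also $|x_M-c|\le c^{-1}\log c$. For each fixed $y\in\R$ and all large $M$, Proposition~\ref{prop:gauss} therefore gives
\begin{equation}
 e^{-y}/375\le\Psi(x_M+y/c)\le\Psi(\beta_M,x_M+y/c)\le27e^{-y}.
 \label{eq:window}
\end{equation}
By Theorem~\ref{thm:load}(a),
\begin{equation}
 \E[1-A(\beta_M,x_M+y/c)]\le27e^{-y}.
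 \label{eq:success}
\end{equation}
Next let $\eta\le C/c^2$ and $y>0$, and apply Lemma~\ref{lem:slepian} with $x'=x_M-y/c\in(0,c]$. We have $\sqrt{1-\eta}\,x'-\sqrt\eta\,y\ge x_M-(y+C+y\sqrt C)/c$. Since $\Dopt$ is nonincreasing,
\begin{equation}
 \E\exp\Big\{-\Dopt\Big(x_M-\frac{y+C+y\sqrt C}c\Big)\Big\}\le2\tail(y)+2\exp(-e^y/1500).
 \label{eq:failure}
\end{equation}
The right-hand sides of \eqref{eq:success} and \eqref{eq:failure} vanish as $y\to\infty$. With \eqref{eq:T} and Markov's inequality, this proves \eqref{eq:main}. It also proves (i) and (ii), because for every realized array the mass is nondecreasing in the planted score.

Finally let the clusters be independent and $X_*$ deterministic, and let $y\ge0$ be fixed. If $\Delta\le y$ along a subsequence, then $\Psi(X_*)\ge e^{-y}/375$ there, and Theorem~\ref{thm:load}(c) excludes $\Aopt(X_*)\pto1$. If $\Delta\ge-y$ along a subsequence, then $D(\beta_M,X_*)\le e^{2(y+5)}D(\beta_M,x_M+5/c)$. By \eqref{eq:success}, the last factor is below one with probability at least $1-54e^{-5}>1/2$. This excludes $\Aopt(X_*)\pto0$.
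\end{proof}

\section{Concentration inside the window}\label{app:window}
In this appendix the clusters are independent and Gaussian. We use the Gaussian isoperimetric inequality \cite{borell}: if a Borel set has standard Gaussian measure $\tail(y)$, its closed $h$-neighborhood has measure at least $\tail(y-h)$.

\begin{lemma}[No cluster dominates]\label{lem:lln}
Let $x=x_M$, and let $\beta$ be deterministic with $\beta/c\to1$. For every fixed $L$,
\begin{equation*}
 \min\{D(\beta,x),L\}-\min\{\Psi(\beta,x),L\}\pto0.
\end{equation*}
\end{lemma}
\begin{proof}
By passing to subsequences, we may assume that $\Psi(\beta,x)$ tends to infinity or is bounded. In the first case $D(\beta,x)\pto\infty$ by \eqref{eq:laplace}.

In the second case fix $\varepsilon\in(0,1)$, and write $p_a=\Prob\{W_a\ge\varepsilon\}=\tail(y_a)$. Markov's inequality gives $p_a\le\varepsilon^{-1}e^{\beta^2/2-\beta x}=e^{-(1+o(1))c^2/2}$, so $y_a\ge(1-o(1))c$ uniformly in $a$. Represent the scores as inner products of unit vectors with a standard Gaussian vector. As a function of that vector, $\beta^{-1}\log W_a$ is $1$-Lipschitz, because its gradient is a convex combination of unit vectors. Fix $w_1>0$. Isoperimetry and \eqref{eq:ratio} give
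\begin{equation*}
 \Prob\{W_a\ge\varepsilon e^{-w}\}\ge\tail(y_a-w/\beta)\ge p_a\exp\Big(\frac{y_aw}\beta-\frac{w^2}{2\beta^2}\Big)\ge(1-o(1))p_ae^w,
\end{equation*}
uniformly in $a$ and $w\in[0,w_1]$. Therefore
\begin{equation*}
 \Psi(\beta,x)\ge\sum_a\int_0^{w_1}\Prob\{W_a\ge\varepsilon e^{-w}\}\,\varepsilon e^{-w}dw\ge(1-o(1))\,\varepsilon w_1\sum_ap_a.
\end{equation*}
As $w_1$ is arbitrary, $\sum_ap_a\to0$. Hence $D=\sum_a\min\{1,W_a\}$ with probability tending to one. This sum has mean $\Psi(\beta,x)$ and variance at most $\varepsilon\Psi(\beta,x)+\sum_ap_a$. Since $\varepsilon$ is arbitrary, the variance tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Assume first that $K\to\infty$. Take $x=x_M$, so that $B(x)\to(2\pi)^{-1/2}$.

\emph{Localizing the temperature.} By \eqref{eq:mills}, $u(\infty)=M\tail(x)\to0$, so we can choose $b_-$ with $u(b_-)=30$. Since $M\varphi(x)\ge B(x)$, \eqref{eq:below} gives $u(x-3)\ge e^{9/2}B(x)>30$ for large $M$. Thus $b_-\ge x-3$. By Lemma~\ref{lem:above}, there is a fixed $n$ such that $b_+=x+32nc/K$ satisfies $v(b_+)\ge30$ for large $M$. By \eqref{eq:uv} and monotonicity, $\Psi(\beta,x)\ge30$ whenever $\beta\le b_-$ or $\beta\ge b_+$, whereas $\Psi(\beta_M,x)\le27$. So $\beta_M$ lies in
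\begin{equation}
 I=[b_-,b_+]\subset[x-3,\,x+32nc/K],
 \label{eq:I}
\end{equation}
and the continuous function $\Psi(\cdot,x)$ attains its infimum at some $\beta^*\in I$. Moreover $\beta/c\to1$ uniformly on $I$.

\emph{The infimum over $I$.} Lemma~\ref{lem:lln} gives $D(\beta^*,x)=\Psi(x)+\oP(1)$. For a matching lower bound, fix $N$ and choose $b_-=b_0\le\cdots\le b_N=b_+$ with $u(b_i)-u(b_{i+1})\le30/N$. Jensen's inequality gives $U_a(\beta)^2\le U_a(2\beta)$, so
\begin{equation*}
 \Var U(b_i)\le u(2b_i)\le M\tail(x)+\frac{M\varphi(x)}{2b_i-x}=O(1/K).
\end{equation*}
The difference $D(\beta,x)-U(\beta)=\sum_{a,j}m_a^{-1}(e^{\beta(X_{aj}-x)}-1)_+$ is nondecreasing in $\beta$. For $\beta\in[b_i,b_{i+1}]$ it follows that
\begin{equation*}
 D(\beta,x)\ge D(b_i,x)-U(b_i)+U(b_{i+1})\ge\Psi(x)-30/N-\oP(1),
\end{equation*}
where we used Lemma~\ref{lem:lln} at $b_i$ with $L=30$. As $N$ is arbitrary, $\inf_ID(\cdot,x)=\Psi(x)+\oP(1)$.

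\emph{Shifting the planted score.} Let $y'$ be a bounded deterministic sequence. The function $\beta\mapsto D(\beta,x+y'/c)=e^{-y'\beta/c}D(\beta,x)$ is convex, and its prefactor is $(1+o(1))e^{-y'}$ uniformly on $I$. By Lemma~\ref{lem:lln}, with probability tending to one $D(b_\pm,x)\ge29$ and $D(\beta_M,x)\le28$. On this event, for large $M$, the convex function is smaller at $\beta_M$ than at both endpoints of $I$, so its global infimum is attained in $I$. Thus
\begin{equation*}
 \Dopt(x+y'/c)=e^{-y'}\Psi(x)+\oP(1).
\end{equation*}
Take $y'=y+\log\Psi(x)$, which is bounded by \eqref{eq:window}. Then $\Dopt(\xi_M+y/c)\pto e^{-y}$ for each fixed $y$, and \eqref{eq:T} gives $c(T-\xi_M)\pto0$. Both functions of $y$ in \eqref{eq:logistic} are nondecreasing with values in $[0,1]$, and the second is a continuous distribution function. Convergence on finite grids therefore gives uniform convergence.

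\emph{Bounded diversity.} Now suppose that $K\le K_0$ along a subsequence. Fix $y$ and put $x=x_M+y/c$. By \eqref{eq:K} and Markov's inequality, for large $M$ the tokens with $\ell_{aj}\le2K_0$ have weight at least $1/2$ under $\langle\cdot\rangle$. For such a token $j$, \eqref{eq:ell} shows that a fraction at least $e^{-2K_0}/2$ of the tokens $k$ in its cluster satisfy $c^2\delta_{jk}/2\le2K_0+1$. For these pairs $r=1-\delta_{jk}\ge0$. Writing $X_k=rX_j+\sqrt{1-r^2}\,G$ with $G$ standard normal and independent of $X_j$,
\begin{equation*}
 \Prob\{X_k\ge x\mid X_j\ge x\}\ge\tail\big(x\sqrt{\delta_{jk}}\big)\ge\tail\big(2\sqrt{4K_0+2}\big).
\end{equation*}
Hence $\sum_a\E Q_a^2\ge2\gamma M\tail(x)$ for some $\gamma=\gamma(K_0)>0$. Since $Q_a^2\le\gamma Q_a+\one\{Q_a>\gamma\}$ and $\E Q_a=\tail(x)$,
\begin{equation*}
 \sum_a\Prob\{Q_a>\gamma\}\ge\gamma M\tail(x),\qquad \Prob\{Q_a>\gamma\}\le\tail(x)/\gamma.
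\end{equation*}
By \eqref{eq:mills}, $M\tail(x)$ is bounded away from zero and infinity. Every subsequential limit law of the number of clusters with $Q_a>\gamma$ is therefore Poisson with positive mean. With probability bounded away from zero this number is at least $1/\gamma$, and then $\Dopt(x)\ge\sum_aQ_a\ge1$. Thus $\liminf\Prob\{T\ge x_M+y/c\}>0$ for every $y$. If $c(T-\xi_M)\pto0$, then $c(\xi_M-x_M)$ would be bounded by \eqref{eq:main}, and this probability would vanish for large $y$. So no such $\xi_M$ exists.
\end{proof}

\section{The exact constant in the two-level model}\label{app:two}
Let $x=x_M$ and $\kappa\to\infty$. We consider one cluster of \eqref{eq:two}.

\begin{lemma}[Dilution of a high score]\label{lem:dilution}
Let $\beta/c\to1$, let $z$ be bounded, and put $S=m^{-1}\sum_ke^{\beta(X_k-X_1)}$. Under the conditional law given $X_1=x+z$, we have $\kappa^{-1}\log S\pto-1$.
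\end{lemma}
\begin{proof}
Put $\lambda=\beta\sqrt{1-\rho}$ and $\nu=\sqrt{2\log m}$. Both tend to infinity, and $\kappa\sim\min\{\lambda,\nu\}^2/2$. We have
\begin{equation*}
 S=m^{-1}(1+e^{-\lambda H_1}Z),\qquad Z=\sum_{k\ge2}e^{\lambda H_k}.
\end{equation*}
Conditionally, $H_1$ has law $N(\sqrt{1-\rho}\,(x+z),\rho)$, so $\lambda H_1=(1+\oP(1))\lambda^2$. The other $H_k$ remain independent and standard. We may assume that $\nu/\lambda$ converges in $[0,\infty]$.

Suppose the limit is below one. Since $m\tail(\nu)\to0$, with probability tending to one all $H_k$ with $k\ge2$ are at most $\nu$. Then $Z\le e^{(\lambda-\nu)\nu}\sum_{k\ge2}e^{\nu H_k}$, and the last sum has mean at most $e^{\nu^2}$. Hence $Z=\OP(e^{\lambda\nu})$ and $mS\pto1$, as required.

Suppose the limit is at least one. Markov's inequality gives $Z/m=\OP(e^{\lambda^2/2})$. For fixed $\varepsilon\in(0,1)$, the number of $k\ge2$ with $H_k\ge(1-\varepsilon)\lambda$ is binomial with mean tending to infinity. With probability tending to one it exceeds half its mean, and then
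\begin{equation*}
 Z/m\ge\tfrac14\tail((1-\varepsilon)\lambda)\,e^{(1-\varepsilon)\lambda^2}=e^{(1-\varepsilon^2-o(1))\lambda^2/2}.
\end{equation*}
Thus $\log(Z/m)=(1+\oP(1))\lambda^2/2$, and $S=e^{-\nu^2/2}+e^{-(1+\oP(1))\lambda^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By \eqref{eq:kappa}, for large $M$ we have $K=\min\{\ell,c\}\le\kappa$, and $K\to\infty$. Put $\tau=K/c\le1$. Since $x_M=c+c^{-1}\log\tau$, Theorem~\ref{thm:window} reduces the claim to
\begin{equation}
 \Psi(x)\sim\Gamma(\kappa/c)/\tau.
 \label{eq:goal}
\end{equation}
Pass to a subsequence on which $\tau\to\tau_0\in[0,1]$ and $\kappa/K\to w_0\in[1,\infty]$. If $\tau_0=0$, then eventually $K=\ell$, and $w_0=1$. Define
\begin{equation*}
 J(s)=\int_{-\infty}^{w_0}e^{sw-\tau_0^2w^2/2}dw\in(0,\infty].
\end{equation*}
Substituting $t=s/\tau$ and $z=\tau w$ in \eqref{eq:palm} gives
\begin{equation}
 \Psi(x+s/\tau,x)=B(x)\int_\R e^{sw-\tau^2w^2/2}g_1(\tau w)\,dw.
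 \label{eq:scaled}
\end{equation}
For bounded $s$ we have $\beta/c\to1$. Given $X_1=x+\tau w$, Lemma~\ref{lem:dilution} then yields $K^{-1}\log W=K^{-1}(\beta\tau w+\log S)\pto w-w_0$. Hence $g_1(\tau w)\to\one\{w<w_0\}$ for every $w\ne w_0$.

By \eqref{eq:I}, the minimizing values of $s$ are bounded. Fatou's lemma along their convergent subsequences gives $\liminf\Psi(x)\ge(2\pi)^{-1/2}\inf J$. Conversely, fix $s$ with $J(s)<\infty$. If $\tau_0>0$, the integrand in \eqref{eq:scaled} is eventually at most $e^{sw-\tau_0^2w^2/4}$. If $\tau_0=0$, then $s>0$, and Lemma~\ref{lem:decay} with $\ell=K$ bounds it by $\min\{e^{sw},e^{8s-sw}\}$. In both cases the integral tends to $J(s)$ by dominated convergence. Thus $\Psi(x)\to(2\pi)^{-1/2}\inf J$, and this limit is positive and finite by \eqref{eq:window}.

On the other hand, $e^{t^2/2}\Phi(\theta-t)=\int_{-\infty}^\theta e^{tz}\varphi(z)dz$, so
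\begin{equation}
 \frac{\Gamma(\theta)}\tau=\frac1{\sqrt{2\pi}}\inf_s\int_{-\infty}^{\theta/\tau}e^{sw-\tau^2w^2/2}dw.
 \label{eq:Gamma}
\end{equation}
Take $\theta=\kappa/c$, so that $1\le\theta/\tau\to w_0$. For fixed $s$ with $J(s)<\infty$, the integral tends to $J(s)$ by dominated convergence. It is always at least $e^{-1/2}\int_{-1}^1e^{sw}dw$, so near-minimizers are bounded and Fatou's lemma applies as before. Hence \eqref{eq:Gamma} also tends to $(2\pi)^{-1/2}\inf J$, which proves \eqref{eq:goal}.

The last argument applies to any sequence $\theta>0$ converging in $[0,\infty]$, with $\tau=\min\{\theta,1\}$. A limit in $(0,\infty)$ gives continuity of $\Gamma$. For $\theta\to\infty$ we have $J(s)=\sqrt{2\pi}e^{s^2/2}$, so $\Gamma(\theta)\to1$. For $\theta\to0$ we have $\inf J=\inf_{s>0}e^s/s=e$.
\end{proof}

\section{Monotone weights, dependence, and non-Gaussian scores}\label{app:ext}
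For any score law with independent clusters, \eqref{eq:laplace} gives
\begin{equation}
 \E\exp\Big(-\sum_aQ_a(x)\Big)\le\exp\Big(-\frac12\sum_a\E Q_a(x)\Big).
 \label{eq:Q}
\end{equation}
On $\{X_*\le x\}$, the supremum in \eqref{eq:kernel} is at most $(1+\sum_aQ_a(x))^{-1}$, since $f(X_{aj})\ge f(X_*)$ whenever $X_{aj}\ge x$.

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
At $x=c-(\log c+y)/c$ we have $\sum_a\E Q_a(x)=M\tail(x)\to e^y/\sqrt{2\pi}$. Apply \eqref{eq:Q} and let $y\to\infty$ to obtain the first assertion. The second is Theorem~\ref{thm:main}(i) for $M$ singleton clusters, where $K=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
Inequality \eqref{eq:success} holds for every $\eta$, so $T/c\le1+\oP(1)$. If $\eta\to0$, apply Lemma~\ref{lem:slepian} with $x'=x_M-y/c$. For fixed $y$, the level in that lemma is $(1-o(1))c$. By \eqref{eq:window}, for each fixed $s'<1$,
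\begin{equation*}
 \limsup\E e^{-\Dopt(s'c)}\le2\tail(y)+2\exp(-e^y/1500).
\end{equation*}
Letting $y\to\infty$ gives $\Dopt(s'c)\pto\infty$, which proves the first two claims.

For optimality, take singleton clusters with scores $X_a=\sqrt{1-\eta}\,G_a+\sqrt\eta\,G$, where $G,G_1,\ldots,G_M$ are independent and standard normal. Then $T=\max_aX_a=\sqrt{1-\eta}\max_aG_a+\sqrt\eta\,G$. Thus $cT$ has an independent Gaussian summand of variance $2\eta\log M$. If this variance is unbounded, no deterministic centering makes $cT$ tight. Also $T/c=\sqrt{1-\eta}+\oP(1)$, which tends to one only if $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cramer}]
The number $s_c$ is finite by assumption. It is positive because $\Lambda(t)\ge\max\{0,t\varepsilon+\log\Prob(Y\ge\varepsilon)\}$ for $t>0$, and $\Prob(Y\ge\varepsilon)>0$ for some $\varepsilon>0$.

If $s_1>s_c$, choose $\beta>0$ with $\alpha_1+\Lambda(\beta)<\beta s_1$. Then $\E D(\beta,s_1d)=Me^{d(\Lambda(\beta)-\beta s_1)}\to0$.

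If $s_1<s_c$, choose $s_2\in(\max\{s_1,0\},s_c)$, and let $\Lambda^*(z)=\sup_{t\in\R}\{tz-\Lambda(t)\}$. We have $ts_c-\Lambda(t)\le\alpha_1$ for $t>0$ by the definition of $s_c$, and for $t\le0$ because $\Lambda\ge0$. Hence $\Lambda^*(s_c)\le\alpha_1$. Convexity and $\Lambda^*(0)=0$ give $\Lambda^*(s_2)<\alpha_1$. The lower bound in Cram\'er's theorem \cite[Theorem~2.2.3]{dz}, applied to the open set $(s_1,\infty)$, states that
\begin{equation*}
 \liminf_{d\to\infty}d^{-1}\log\Prob\{X_{aj}>s_1d\}\ge-\inf_{z>s_1}\Lambda^*(z)\ge-\Lambda^*(s_2).
\end{equation*}
So $\sum_a\E Q_a(s_1d)\to\infty$, and \eqref{eq:Q} gives $\Dopt(s_1d)\ge\sum_aQ_a(s_1d)\pto\infty$.

With \eqref{eq:T}, the two cases give $T/d\pto s_c$. The statements about $X_*$ follow by taking $s_1$ strictly between $s$ and $s_c$.
\end{proof}
\end{document}
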